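# Explosion of the rough Lorenz 96 model with generic transport noise and applications to adjoint systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the lifetime of the Lorenz 96 model with transport noise, driven by fractional Brownian motion with Hurst parameter $H\in(\frac14,1)$. We assume at least ten sites, at least two noise components, nonzero forcing, and noise parameters outside a proper algebraic set. For $H\ge\frac12$, the solution from each initial condition is almost surely global. For $H<\frac12$, it explodes almost surely, and it does so before any prescribed time with positive probability. In that case the initial conditions which survive until a given positive time form a set of finite expected volume. We obtain these results for a class of equations with energy-conserving, divergence-free quadratic nonlinearity and traceless linear noise, under two Lie algebra conditions which we then verify for Lorenz 96. Lastly, we deduce that for $H<\frac12$ the associated rough adjoint system has no solution with positive probability, on every time window.

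## 1 Introduction

Pathwise adjoint methods compute the gradient of a cost by solving a state equation forwards and a linear equation backwards along the same driving signal. Hu and Leok [HL26] developed the variational structure of such systems for geometric rough paths. They show that the adjoint system is uniquely solvable whenever the state equation has a solution on the whole time window [HL26, Prop. 2.5]. Their test case for sensitivity analysis is the Lorenz 96 model with transport noise in the sense of [Hol15],

$$
dq_n=\big((q_{n+1}-q_{n-2})q_{n-1}-q_n+F_0\big)\,dt+\sum_{k=1}^K\big(q_{n-1}\xi_{n+1,k}-q_{n-2}\xi_{n-1,k}\big)\,d\mathbf Z^k_t,\qquad n\in\mathbb Z/N. \tag{1.1}
$$

They take $N=40$, $K=2$, and fractional Brownian motion (fBm) with $H\in\{\frac34,\frac12,\frac25\}$. For $H=\frac25$ they minimise an expected terminal loss over $\xi$. The quadratic term in (1.1) conserves energy, the linear drift is dissipative and the noise is linear, so the solution is global for every Lipschitz driver.

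The available non-explosion theory does not say whether this remains true for fBm. The criteria of Riedel and Scheutzow [RS17], Li and Ying [LY25] and Ying [Yin26] restrict the tangential as well as the radial growth of the drift, and they exclude quadratic growth. The Lyapunov approach of Duc and Jost [DJ25] covers the Lorenz 63 system with additive noise. The explosive examples in [LY25, Yin26] use deterministic drivers constructed for the purpose. Explosion under fBm is known for scalar equations with an outward drift [GLT+24], and Brownian noise can make specially designed planar systems explode [Sch93]. We know of no earlier result in which fBm makes a system with energy-conserving nonlinearity and linear noise explode almost surely from a fixed initial condition.

We ask for which $H$ the model (1.1) has global solutions. The following heuristic suggests the answer. At amplitude $|q|=R$, the quadratic term moves the state at frequency $R$. There the spectral density of $\dot Z$ is of order $R^{1-2H}$, so $\log|q|$ should diffuse at this rate. The times needed to cross successive dyadic shells are then summable exactly when $H<\frac12$. Mallick [Mal09] used this kind of formal averaging to derive power-law energy growth for oscillators with one degree of freedom.

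Averaging is not available for (1.1), whose fast dynamics has no known ergodic description. Our proof uses conservation of volume instead, in the spirit of Nash's $L^2$ method [Nas58].

**Main contributions.** There are two. Theorem 2.1 identifies $H=\frac12$ as the explosion threshold for a class of equations with conservative quadratic drift, under two Lie algebra conditions. Its main ingredient is a Hardy-type inequality for conditional survival probabilities (Proposition 3.4), which needs neither a Markov property of the driver nor mixing of the drift. Theorem 6.1 verifies the two conditions for (1.1) when $N\ge10$, $K\ge2$ and $\xi$ is generic.

**Outline of the paper.**

- In Section 2, we state the threshold theorem and describe how to split independent Gaussian variables off the driver.
- In Section 3, we bound the volume of the set of surviving initial conditions for $H<\frac12$.
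- In Section 4, we pass from this bound to explosion from a fixed initial condition.
- In Section 5, we prove global existence for $H\ge\frac12$.
- In Section 6, we treat the Lorenz 96 model and its adjoint system.
- In Section 7, we list some questions left open. Appendix A contains a density estimate used in Sections 4 and 5.

## 2 Rough equations with conservative quadratic drift

In this section, we fix the class of equations and recall the facts about rough paths that we use.

### 2.1 The explosion threshold

Let $N\ge2$ and consider the rough differential equation

$$
dq_t=\big(Q(q_t)+Aq_t+F\big)\,dt+\sum_{k=1}^KB_kq_t\,d\mathbf Z^k_t,\qquad q_0=a\in\mathbb R^N. \tag{2.1}
$$

Here $A,B_1,\dots,B_K$ are real matrices, $F\in\mathbb R^N$, and $Q$ is a homogeneous quadratic vector field. We assume throughout that

$$
\langle q,Q(q)\rangle=0,\qquad \operatorname{div}Q=0,\qquad \operatorname{tr}B_k=0. \tag{2.2}
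$$

The components of $Z$ are independent fBms with Hurst parameter $H\in(\frac14,1)$. The rough path $\mathbf Z$ is the almost sure limit of the lifts of the dyadic piecewise linear interpolations of $Z$ [CQ02, FV10]. Fix $\alpha\in(\frac14,\frac12)$ with $\alpha<H<2\alpha$. We write $\|\mathbf X\|$ for the homogeneous $\alpha$-Hölder norm of a geometric rough path on $[0,1]$.

We use the following standard facts [FV10, Chs. 9–12, 15]. The local statements follow from those for bounded vector fields by a cutoff.

- **(R1)** The set $D_{s,t}$ of data at time $s$ whose solution exists on $[s,t]$ is open. The solution map $\Phi_{t,s}$ is a diffeomorphism of $D_{s,t}$ onto its image, with Jacobian determinant $e^{(t-s)\operatorname{tr}A}$ by (2.2). A solution with finite lifetime is unbounded.
- **(R2)** Translation of a rough path by a Lipschitz path $h$ is jointly continuous, and the translate has norm at most $C(\|\mathbf X\|+\|\dot h\|_\infty)$. It adds $\sum_k\dot h^kB_kq$ to the drift.
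- **(R3)** Solutions, and their derivatives with respect to initial data and parameters, are locally Lipschitz functions of the data, the parameters and the driving signals. The constants are uniform for bounded signals and reference solutions in a fixed ball.
- **(R4)** The lift of $\sigma\mapsto Z_{s+w\sigma}-Z_s$, $\sigma\in[0,1]$, has the law of $\mathbf Z|_{[0,1]}$ dilated by $w^H$. The norm $\|\mathbf Z\|$ has moments of all orders.

Let $\tau(a)$ be the lifetime of the solution, and set $q_t=\infty$ for $t\ge\tau(a)$. We write $D_t=D_{0,t}=\{a:\tau(a)>t\}$. The Lebesgue measure of a set $S$ is $|S|$, and $\mathbb B_R$ is the closed ball of radius $R$ about the origin.

We identify a matrix $B$ with the vector field $q\mapsto Bq$. Vector fields act on functions as derivations, and $[X,X']=DX'\,X-DX\,X'$. The fields

$$W_{n,k}:=\operatorname{ad}_Q^nB_k,\qquad n\ge0,$$

are polynomial, homogeneous and divergence-free, and so are their iterated brackets. Our two conditions are the following.

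- **(A1)** The matrices $B_1,\dots,B_K$ generate the Lie algebra $\mathfrak{sl}_N(\mathbb R)$.
- **(A2)** The Lie algebra generated by the fields $W_{n,k}$ with $n\ge1$ has rank $N$ at some point of $\mathbb R^N$.

**Theorem 2.1 (Explosion threshold).** *Assume (2.2).*

1. *Let $H\in(\frac14,\frac12)$, and assume (A1) and (A2).*
   - *(a) There are $C,\beta>0$ such that $\mathbb E|D_t|\le Ct^{-\beta}$ for $0<t\le1$.*
   - *(b) For every $t>0$ and $a\ne0$, we have $\mathbb P(\tau(a)\le t)>0$.*
   - *(c) If $F\neq0$, then (b) also holds for $a=0$, and $\mathbb P(\tau(a)<\infty)=1$ for every $a$.*
2. *Let $H\in[\frac12,1)$. Then $\mathbb P(\tau(a)=\infty)=1$ for almost every $a$. If $H=\frac12$ or (A1) holds, this is true for every $a$.*

Under (A1) and (A2), the domain $D_t$ of the rough flow therefore almost surely has null complement when $H\ge\frac12$, and finite volume when $H<\frac12$.

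### 2.2 Splitting the driver

For a compactly supported step function $\phi$ with values in $\mathbb R^K$, set

$$
V(\phi):=\mathbb E\Big(\int\phi\cdot dZ\Big)^2=c_H\int_{\mathbb R}|\hat\phi(\omega)|^2|\omega|^{1-2H}\,d\omega. \tag{2.3}
$$

A *profile* is a function $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $\dot g\in C_c^\infty(0,1)$. We fix profiles $g_n$, $n\ge0$, with

$$
\int_0^1\sigma^j\dot g_n(\sigma)\,d\sigma=n!\,\delta_{jn},\qquad 0\le j\le n. \tag{2.4}
$$

Thus $g_0$ goes from $0$ to $1$, while $g_n$ returns to $0$ for $n\ge1$.

**Lemma 2.2.** *Let $h_1,\dots,h_m:[0,T]\to\mathbb R^K$ be smooth paths starting at $0$. Suppose that*

$$
\sum_i\Big(\int\phi\cdot dh_i\Big)^2\le V(\phi) \tag{2.5}
$$

*for all step functions $\phi$ on $[0,T]$. Then $Z$ can be realised as $Y+\sum_i\gamma_ih_i$, where the $\gamma_i$ are independent standard Gaussians, independent of $Y$. The lift $\mathbf Z$ is the translate by $\sum_i\gamma_ih_i$ of a $\sigma(Y)$-measurable rough path $\mathbf Y$.*

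*Moreover, for any profile $g$, the path $h=w^Hg((\cdot-s)/w)e_k$ satisfies $(\int\phi\cdot dh)^2\le C_gV(\phi)$, uniformly in $s$ and $w$.*

*Proof.* By (2.5), the covariance of $Z$ minus $\sum_ih_i\otimes h_i$ is the covariance of a centred Gaussian process $Y$. It has a continuous version by Kolmogorov's criterion. The piecewise linear interpolations of $h_i$ converge in Lipschitz norm. By (R2), the lifts of the interpolations of $Y$ therefore converge to the translate of $\mathbf Z$ by $-\sum_i\gamma_ih_i$, and this limit is $\mathbf Y$. The last claim follows from (2.3), Cauchy–Schwarz and scaling, since $\int|\widehat{\dot g}|^2|\omega|^{2H-1}d\omega<\infty$. ∎

Theorem 2.1 concerns only the law of $\mathbf Z$, so we may use different splittings in different proofs.

## 3 The volume of the surviving set

In this section, we assume $H\in(\frac14,\frac12)$, (A1) and (A2), and we prove part 1(a) of Theorem 2.1. We attach Gaussian variables to every dyadic shell and integrate them out in time order. The resulting loss of $L^2$ norm will control the survival probability at large radii.

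### 3.1 A multiscale splitting

Choose $n_0\ge1$ such that the fields $W_{n,k}$ with $1\le n\le n_0$ suffice in (A2). Fix $\kappa>0$ with

$$(n_0+1)\kappa\le\tfrac14,\qquad 2n_0\kappa\le\tfrac12-H.$$

For a *level* $R\in\{2,4,8,\dots\}$ and $0\le n\le n_0$, set

$$
\theta=R^{-\kappa},\qquad \Delta=\frac{\theta}{R},\qquad \varepsilon_n=\frac{c_0\,\Delta^{1/2}\theta^{-2n}}{\log R},
$$

where $c_0$ is a small constant. The choice of $\kappa$ gives

$$
\Delta^{1/2}\theta^{-2n}\le\Delta^H,\qquad \Delta^\alpha\le\theta^{n_0+1}. \tag{3.1}
$$

A *cell* of level $R$ is an interval $I=[s,s+\Delta]\subset[0,1]$ with $s\in\Delta\mathbb Z$. To it we attach the paths

$$h_{R,I,n,k}=\varepsilon_n\,g_n\big((\cdot-s)/\Delta\big)\,e_k,\qquad 0\le n\le n_0,\quad 1\le k\le K.$$

For $n\ge1$ their amplitude exceeds the Brownian scale $\Delta^{1/2}$ by a power of $R$. The next lemma shows that fBm with $H<\frac12$ can accommodate this.

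**Lemma 3.1.** *If $c_0$ is small enough, the family of all the paths $h_{R,I,n,k}$ satisfies (2.5) on $[0,1]$.*

*Proof.* For $H<\frac12$, formula (2.3) can be written as

$$V(\phi)=c'_H\iint_{\mathbb R^2}|\phi(r)-\phi(r')|^2|r-r'|^{2H-2}\,dr\,dr'.$$

For $n\ge1$, the function $\dot g_n$ has mean zero. Cauchy–Schwarz and (3.1) give

$$
\Big(\int\phi\cdot dh_{R,I,n,k}\Big)^2\le\frac{C\varepsilon_n^2}{\Delta^2}\iint_{I^2}|\phi(r)-\phi(r')|^2\le\frac{Cc_0^2}{(\log R)^2}\iint_{I^2}\frac{|\phi(r)-\phi(r')|^2}{|r-r'|^{2-2H}}.
$$

For $n=0$, the left side is at most $Cc_0^2(\log R)^{-2}\int_I|\phi|^2$. Also $\int_0^1|\phi|^2\le CV(\phi)$, because $\phi$ vanishes on $(1,2)$. Summing over $I$, $n$ and $k$ gives at most $Cc_0^2(\log R)^{-2}V(\phi)$, which is summable over the levels. ∎

Fix $T\in(0,1]$, $L\ge1$ and an open set $O\subset\mathbb B_L$. **No constant in this section depends on $T$, $L$ or $O$.** We apply Lemma 2.2 to the finitely many paths of level $R\le2L$.

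**Lemma 3.2.** *Let $I=[s,t]$ be a cell of level $R$, and let $\gamma$ be the coefficient of $h_{R,I,n,k}$. Write $\Psi^\gamma_r(x)=R^{-1}\Phi_{r,s}(Rx)$, displaying only the dependence on $\gamma$. There is an event $G$, invariant under $\gamma\mapsto-\gamma$, with $\mathbb P(G^c)\le C_mR^{-m}$ for every $m$, on which the following holds.*

*For each $\rho$ and all $R\ge R_0(\rho)$, the maps $\Psi_r^\gamma$, $r\in I$, and their inverses are defined on $\mathbb B_\rho$ and equal $\mathrm{id}+O(\theta)$ there. Furthermore,*

$$
\Psi_t^\gamma-\Psi_t^{-\gamma}=2\gamma\,\varepsilon_n\theta^n\big(W_{n,k}+O(\theta)\big)\quad\text{on }\mathbb B_\rho. \tag{3.2}
$$

*Proof.* Put $\eta=\gamma\varepsilon_n$. Let $\mathbf X$ be the lift of $Z-\gamma h_{R,I,n,k}$ on $I$, reparametrised to $[0,1]$. Then $x_\sigma=R^{-1}q_{s+\Delta\sigma}$ solves

$$
dx=\big(\theta Q(x)+\eta\,\dot g_n(\sigma)B_kx\big)\,d\sigma+\Delta\big(Ax+R^{-1}F\big)\,d\sigma+\sum_jB_jx\,d\mathbf X^j. \tag{3.3}
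$$

Let $G=\{\|\mathbf X\|\le\Delta^\alpha,\ |\eta|\le\Delta^\alpha\}$. It is invariant because $\mathbf X$ does not depend on $\gamma$. The bound on $\mathbb P(G^c)$ follows from (R2), (R4), (3.1) and $\alpha<H$. The first assertion follows from (R3), applied forwards and backwards in time.

By (R3) again, for $|\eta|\le\Delta^\alpha$ the derivative $\partial_\eta x_1$ is within $O(\Delta^\alpha)$ of its value when $\eta=0$ and the last two terms of (3.3) are dropped. Writing $e^{tQ}$ for the flow of $Q$, this value is

$$
De^{\theta Q}(x_0)\int_0^1\dot g_n(\sigma)\,\big((e^{\theta\sigma Q})^*B_k\big)(x_0)\,d\sigma=\theta^nW_{n,k}(x_0)+O(\theta^{n+1}).
$$

Here we used (2.4) and $(e^{tQ})^*B_k=\sum_{j\le n}t^jW_{j,k}/j!+O(t^{n+1})$. Since $\Delta^\alpha\le\theta^{n+1}$, integration in $\eta$ gives (3.2). ∎

### 3.2 Dissipation and a Hardy-type inequality

Let $\mathcal G_t$ be generated by the whole path $Y$ and by the coefficients of all cells whose left endpoint is less than $t$. Let $D^O_{s,t}$ be the set of data at time $s$ whose solution stays in $O$ during $[s,t]$. For a $\mathcal G_t$-measurable random function $v$, define

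$$
P_{s,t}v(x)=\mathbb E\big[1_{D^O_{s,t}}(x)\,v(\Phi_{t,s}x)\,\big|\,\mathcal G_s\big].
$$

The flow up to time $t$ is $\mathcal G_t$-measurable, so $P_{r,s}P_{s,t}=P_{r,t}$. Write $\|\cdot\|_p$ for the norm of $L^p(\Omega\times\mathbb R^N)$, and set

$$
u_t=e^{(T-t)\operatorname{tr}A/2}P_{t,T}1,\qquad \mathcal E(t)=\|u_t\|_2^2.
$$

Then $0\le u_t\le C1_O$. If $\gamma$ is a coefficient of a cell $[s,t]\subset[0,T]$, then *neither $u_s$ nor $u_t$ depends on $\gamma$*. For $u_s$ this is because $\gamma$ has been integrated out. For $u_t$ it is because the corresponding path is constant after time $t$.

For $s\le t\le T$, put

$$w_{s,t}=e^{(t-s)\operatorname{tr}A/2}\,1_{D_{s,t}}\,u_t\circ\Phi_{t,s},\qquad w'=1_{D^O_{s,t}}w_{s,t}.$$

By (R1), $\|w_{s,t}\|_2\le\|u_t\|_2$. Both $w_{s,t}\mapsto w'$ and $w'\mapsto\mathbb E[w'|\mathcal G_s]=u_s$ are orthogonal projections. Hence $\mathcal E$ is nondecreasing, and

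$$
\|w_{s,t}-u_s\|_2^2\le2\big(\mathcal E(t)-\mathcal E(s)\big). \tag{3.4}
$$

Now fix $t_*\le T$ and an exponent $M\ge0$, on which constants may depend. Set

$$
\mu^R_r(\psi)=\mathbb E\int\psi(x/R)\,u_r(x)^2\,dx,\qquad \bar\mu^R=\int_0^{t_*}\mu_r^R\,dr,\qquad E_R=\mathcal E(t_*)+R^{-M}.
$$

The measure $\bar\mu^R$ has mass at most $E_R$. The next proposition shows that it is almost invariant under $W_{n,k}$ for $n\ge1$.

**Proposition 3.3.** *For $\psi\in C_c^\infty(\mathbb R^N)$, $0\le n\le n_0$ and every level $R\le2L$,*

$$
|\bar\mu^R(W_{n,k}\psi)|\le C_\psi\,\theta^n\log R\,\sqrt{E_R\big(\bar\mu^R(\psi^2)+\theta E_R\big)}+C_\psi\,\theta E_R. \tag{3.5}
$$

*Proof.* We may assume that $R$ is large. Write $E=E_R$ and $W=W_{n,k}$. For a cell $I=[s,t]\subset[0,t_*]$ of level $R$, let $d_I=\mathcal E(t)-\mathcal E(s)$, so that $\sum_Id_I\le E$.

Take $\gamma$ and $G$ from Lemma 3.2, with $\operatorname{supp}\psi\subset\mathbb B_{\rho-1}$. Let $\psi^\gamma_r(x)=\psi(\Psi_r^\gamma(x/R))$, extended by zero outside $D_{s,r}$. On $G$ we have $|\psi_r^\gamma-\psi(\cdot/R)|\le C\theta$ everywhere. A change of variables gives, on $G$,

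$$
\int\psi(x/R)\,u_r^2\,dx=\int\psi^\gamma_r\,w_{s,r}^2\,dx,\qquad r\in I. \tag{3.6}
$$

Since $u$ is bounded, the event $G^c$ contributes at most $CR^N\,\mathbb E[(1+|\gamma|)1_{G^c}]\le C\theta E$ whenever it is restored below.

*Step 1: replacing the time integral by a sum.* By (3.4) and (3.6),

$$|\mu_r^R(\psi)-\mu_s^R(\psi)|\le C\big(\theta E+\sqrt{d_IE}\big),\qquad r\in I.$$

There are at most $\Delta^{-1}$ cells, they cover $[0,t_*]$ up to an interval of length $\Delta$, and $\Delta^{1/2}\le\theta$. Hence, for every test function $\psi$ and any points $r_I\in I$,

$$
\Big|\bar\mu^R(\psi)-\Delta\sum_I\mu^R_{r_I}(\psi)\Big|\le C_\psi\theta E. \tag{3.7}
$$

*Step 2: one cell.* Take $r=t$ in (3.6), multiply by $1_G\operatorname{sgn}\gamma$ and take expectations. The left side gives zero, because $u_t$ does not depend on $\gamma$. With $w=w_{s,t}$, we obtain

$$
\mathbb E\Big[1_G\operatorname{sgn}\gamma\int\psi_t^\gamma u_s^2\Big]=\mathbb E\Big[1_G\operatorname{sgn}\gamma\int\psi_t^\gamma\,(u_s^2-w^2)\Big]. \tag{3.8}
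$$

On the right we use $|u_s^2-w^2|\le2|w||w-u_s|+|w-u_s|^2$, then (3.4), and then (3.6) for $\psi^2$. This bounds the right side by $C\big(\sqrt{d_I\,\mu_t^R(\psi^2)}+d_I\big)$.

On the left we symmetrise in $\gamma$ and use (3.2). Since $u_s$ is independent of $\gamma$, the left side equals

$$\varepsilon_n\theta^n\big(\mathbb E|\gamma|\;\mu_s^R(W\psi)+O(\theta E)\big).$$

Therefore

$$
|\mu_s^R(W\psi)|\le C\theta^n\Delta^{-1/2}\log R\,\Big(\sqrt{d_I\,\mu_t^R(\psi^2)}+d_I\Big)+C\theta E.
$$

Multiply by $\Delta$ and sum over $I$. Cauchy–Schwarz, together with (3.7) for $W\psi$ and $\psi^2$, gives (3.5). ∎

**Proposition 3.4.** *There is $\delta\in(0,1)$ such that, for all $M\ge0$, $t_*\le T$ and real $R\ge1$,*

$$
\int_0^{t_*}\mathbb E\int_{|x|\ge R}u_r(x)^2\,dx\,dr\le C_MR^{-\delta}\big(\mathcal E(t_*)+R^{-M}\big). \tag{3.9}
$$

*Proof.* *Step 1: away from the degenerate directions.* Let $\mathcal V$ be the linear span of the functions $W_{n,k}\psi$, with $1\le n\le n_0$ and $\psi\in C_c^\infty$. By (3.5), every $v\in\mathcal V$ satisfies

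$$|\bar\mu^R(v)|\le C_vR^{-\kappa/2}E_R$$

for all levels $R\le2L$. Since $[X,X']\psi=X(X'\psi)-X'(X\psi)$, the space $\mathcal V$ contains $X\psi=\operatorname{div}(\psi X)$ for every iterated bracket $X$ of these fields.

By (A2), there are such brackets $X_1,\dots,X_N$ whose determinant $\Theta$ is a nonzero homogeneous polynomial, say of degree $d$. By Cramer's rule, $\Theta(x)\,x=\sum_ic_i(x)X_i(x)$ with polynomials $c_i$.

Take $\chi\in C_c^\infty(\frac12,4)$ equal to $1$ near $[1,2]$, and put

$$
\varphi(x)=\chi(|x|)\frac{\Theta(x)}{|x|^d},\qquad \nu(r)=r^{-N}\int_0^r s^{N-1}\big(\chi(s)^2-2^{-N}\chi(s/2)^2\big)\,ds.
$$

The integral over $(0,\infty)$ vanishes, so $\nu\in C_c^\infty(0,\infty)$. It follows that

$$
\varphi(x)^2-2^{-N}\varphi(x/2)^2=\operatorname{div}\Big(\nu(|x|)\frac{\Theta(x)^2}{|x|^{2d}}\,x\Big)\in\mathcal V.
$$

Thus $\bar\mu^R(\varphi^2)\le2^{-N}\bar\mu^{2R}(\varphi^2)+CR^{-\kappa/2}E_R$ for $R\le2L$. For $R>2L$, the measure $\bar\mu^R$ vanishes on $\{|x|\ge\frac12\}$. Since $E_R$ is nonincreasing in $R$, iteration gives, for all levels,

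$$\bar\mu^R(\varphi^2)\le CR^{-\kappa/2}E_R.$$

*Step 2: the zeros of $\Theta$.* We use a commutator argument of the kind introduced by Kohn [Koh73]. Suppose that $\psi\in C_c^\infty$ is supported in $\{|x|\ge\frac12\}$, and that $\bar\mu^R(\psi^2)\le CR^{-b}E_R$ for some $b\in(0,\kappa]$. Write

$$(B_k\psi)^2=B_k(\psi B_k\psi)-\psi\,B_k(B_k\psi).$$

Apply (3.5) with $n=0$ to the test function $\psi B_k\psi$, and Cauchy–Schwarz to the last term. This gives

$$\bar\mu^R\big((B_k\psi)^2\big)\le CR^{-b/2}\log R\;E_R\le CR^{-b/3}E_R.$$

Hence every function $B_{k_1}\cdots B_{k_j}\varphi$ satisfies a bound of this form, with an exponent independent of $M$.

These functions have no common zero $x$ with $1\le|x|\le2$. At such a zero, (A1) would force all derivatives of the analytic function $\Gamma\mapsto\Theta(\Gamma x)/|\Gamma x|^d$ on $SL_N(\mathbb R)$ to vanish at the identity. This group is connected and transitive on $\mathbb R^N\setminus\{0\}$, so $\Theta$ would vanish identically.

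By compactness, the squares of finitely many of these functions have a sum bounded below on $\{1\le|x|\le2\}$. So $\bar\mu^R(\{1\le|x|\le2\})\le CR^{-\delta}E_R$ for some $\delta\in(0,1)$. Summing over dyadic shells proves (3.9) when $R$ is a level, and the general case follows after increasing the constant. ∎

### 3.3 Volume bounds

Let $S_R$ be the set of initial conditions whose solution exists and stays outside $\mathbb B_R$ throughout $[0,R^{-\delta/2}]$.

**Proposition 3.5.** *For $0<T\le1$, $R\ge1$ and every $m$,*

$$
\mathbb E|D_T|\le CT^{-N/\delta},\qquad \mathbb E|S_R\cap\mathbb B_{8R}|\le C_mR^{-m}.
$$

*Proof.* Let $s<t\le T$. Since $\mathcal E$ is nondecreasing and $u$ is bounded, (3.9) gives

$$(t-s)\,\mathcal E(s)\le CR^{-\delta}\big(\mathcal E(t)+1\big)+C(t-s)R^N.$$

Choose $R^\delta$ to be a large multiple of $(t-s)^{-1}$. Then

$$\mathcal E(s)\le2^{-1-N/\delta}\mathcal E(t)+C(t-s)^{-N/\delta}.$$

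We iterate along the times $T-2^{-j}(T-s)$. The remainder tends to zero, because $\mathcal E\le C|O|<\infty$. We obtain

$$
\mathcal E(s)\le C(T-s)^{-N/\delta}. \tag{3.10}
$$

As $T$ was arbitrary, $P_{s,t}$ maps $L^\infty$ to $L^2$ with norm at most $C(t-s)^{-N/(2\delta)}$. By (R1), its norm on every $L^p$ is at most $e^{C(t-s)}$.

We now extrapolate as in [Cou90]. Put $t_j=2^{-j}T$ and $1/p_j=1-2^{-j}$. By Riesz–Thorin,

$$
\|P_{t_{j+1},t_j}\|_{p_j\to p_{j+1}}\le e^{Ct_{j+1}}\big(Ct_{j+1}^{-N/(2\delta)}\big)^{2^{-j}}.
$$

Multiplying these bounds gives $\|P_{0,T}1\|_{p_j}\le CT^{-N/\delta}$ for all $j$. By Fatou's lemma, $\mathbb E|D^O_{0,T}|=\|P_{0,T}1\|_1\le CT^{-N/\delta}$. Letting $O$ increase to $\mathbb R^N$ proves the first claim.

For the second, take $O=\{R<|x|<L\}$ and $T=R^{-\delta/2}$, and divide $[0,T/2]$ into $j$ equal intervals $[s,t]$. Now $u$ vanishes on $\mathbb B_R$, so (3.9) gives

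$$\mathcal E(s)\le C_{j,M}R^{-\delta/2}\big(\mathcal E(t)+R^{-M}\big).$$

By (3.10), $\mathcal E(T/2)\le CR^{N/2}$. Hence $\mathcal E(0)\le C_{j,M}(R^{(N-j\delta)/2}+R^{-M})$. Finally,

$$\mathbb E|D^O_{0,T}\cap\mathbb B_{8R}|\le CR^{N/2}\mathcal E(0)^{1/2}.$$

Take $j$ and $M$ large, and let $L\to\infty$. ∎

This proves part 1(a) of Theorem 2.1.

## 4 Explosion from a fixed initial condition

In this section, we keep the assumptions of Section 3 and prove parts 1(b) and 1(c). We first show that a visit to a compact set carries a definite risk of explosion.

**Lemma 4.1.** *Let $\mathcal K\subset\mathbb R^N\setminus\{0\}$ be compact, $t\in(0,1]$ and $\eta>0$. There is $p>0$ such that, for all $a$ and all $s\ge0$,*

$$
\mathbb P\big(s<\tau(a)\le s+t\big)\ge p\,\big(\mathbb P(q_s\in\mathcal K)-\eta\big).
$$

*Proof.* By Proposition 3.5 and stationarity of the increments, there is $v$ such that $\mathbb P(|D_{s+w,s+t}|>v)\le\eta/2$ for all $s\ge0$ and $w\in(0,t/2]$. Fix a compact set $\mathcal C\subset\mathbb R^N\setminus\{0\}$ with $|\mathcal C|=v+1$.

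For a word $(k_1,\dots,k_m)$, let $\Gamma(y)=e^{y_mB_{k_m}}\cdots e^{y_1B_{k_1}}$. By (A1), such products exhaust $SL_N(\mathbb R)$, and the conjugates of the $B_k$ by them span $\mathfrak{sl}_N(\mathbb R)$. So for each $(x,z)\in\mathcal K\times\mathcal C$ there are a word and a point at which $y\mapsto\Gamma(y)x$ is a submersion with value $z$. This property is open in $(x,z)$, and it survives the insertion of letters with $y_i=0$. By compactness, one word serves for all $(x,z)$.

The inverse function theorem and a second compactness argument give a ball $\mathcal Y\subset\mathbb R^m$ and $c>0$ with the following property. If $x\in\mathcal K$ and $\Psi$ is within $c$ of $\Gamma(\cdot)x$ in $C^1(\mathcal Y)$, then

$$
|\Psi^{-1}(S)|\ge c|S|\quad\text{for all Borel sets }S\subset\mathcal C. \tag{4.1}
$$

Using Lemma 2.2, write

$$
Z=Y+\sum_{i=1}^my_i\,g_0\big(m(\cdot-s)/w-i+1\big)\,e_{k_i},\qquad y=c_1w^H\gamma,
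$$

with a small constant $c_1>0$. Both $q_s$ and $D_{s+w,s+t}$ are functions of $Y$.

Reparametrise $[s,s+w]$ to $[0,1]$. The drift acquires a factor $w$, and $\mathbf Y$ tends to the trivial rough path in probability as $w\to0$, uniformly in $s$. By (R3), we can fix $w\le t/2$ such that the following holds with probability at least $1-\eta/2$: for all $x\in\mathcal K$, the map $y\mapsto\Phi_{s+w,s}(x)$ is within $c$ of $\Gamma(\cdot)x$ in $C^1(\mathcal Y)$.

Suppose that $Y$ has this property, that $q_s\in\mathcal K$, and that $|D_{s+w,s+t}|\le v$. Apply (4.1) to $S=\mathcal C\setminus D_{s+w,s+t}$, which has measure at least $1$. The conditional probability of explosion in $(s,s+t]$ is then at least $c$ times the infimum over $\mathcal Y$ of the density of $y$. ∎

*Proof of Theorem 2.1, parts 1(b) and 1(c).* Part 1(b) is Lemma 4.1 with $s=0$ and $\mathcal K=\{a\}$. Now let $F\ne0$.

*Step 1: leaving the origin.* The path $x_\sigma=w^{-1}q_{s+w\sigma}$ has drift $F+wAx+w^2Q(x)$, and its driver is of size $w^H$. Given $\eta>0$, it follows from (R3) and (R4) that for all small $w$, with probability at least $1-\eta$,

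$$
\Phi_{s+w,s}\big(\mathbb B_{w|F|/4}\big)\subset\{x: w|F|/2\le|x|\le2w|F|\}. \tag{4.2}
$$

Together with Lemma 4.1, this extends 1(b) to $a=0$.

*Step 2: leaving every ball.* Fix $a$. As $s\to\infty$, $\mathbb P(s<\tau(a)\le s+1)\to0$. By Lemma 4.1, $\mathbb P(q_s\in\mathcal K)\to0$ for every compact set $\mathcal K$ not containing $0$. By (4.2), we then have $\limsup_s\mathbb P(|q_s|\le w|F|/4)\le\eta$. Since $\eta$ is arbitrary,

$$
\lim_{s\to\infty}\mathbb P(|q_s|\le r)=0\quad\text{for every }r. \tag{4.3}
$$

*Step 3: surviving solutions must return.* For integers $n,l\ge1$, put

$$t_l=n+2\sum_{j\ge l}2^{-j\delta/2}.$$

Fix a large $l_0$, so that in particular $t_{l_0}\le n+\frac12$. On $\{\tau(a)=\infty\}$ there is a least $l\ge l_0$ with $\min_{[n,t_l]}|q|\le2^l$. Let $\Omega_l$ be the event that $\tau(a)=\infty$ and that this least index equals $l$. Write $R=2^{l+1}$.

Divide $[n,n+1]$ into intervals of length $R^{-2}$. Outside an event of probability $O(R^{-1})$, no solution passes from $\mathbb B_{R/2}$ to the complement of $\mathbb B_R$ within one of them. This follows from (R3) and (R4), applied to the rescaled equation (A.1) of the appendix. So on $\Omega_l$, outside this event, there is a grid time $s\in[n,t_l+R^{-2}]$ with $|q_s|\le R$.

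For $l=l_0$, the number of grid times is fixed. Thus (4.3) gives $\limsup_{n\to\infty}\mathbb P(\Omega_{l_0})\le C2^{-l_0}$.

For $l>l_0$, minimality gives $|q|>R/4$ on $[n,t_{l-1}]$. Moreover,

$$t_{l-1}\ge s+R^{-2}+(R/4)^{-\delta/2}.$$

Hence $q_{s+R^{-2}}$ lies in the set $S_{R/4}$ built from the driver after time $s+R^{-2}$. By Lemma A.1 and Proposition 3.5, for each grid time $s$ the probability that this happens with $R/4<|q_s|\le R$ is $O(R^{-3})$. Therefore $\mathbb P(\Omega_l)\le C2^{-l}$, uniformly in $n$.

Summing over $l$ and letting $n\to\infty$ gives $\mathbb P(\tau(a)=\infty)\le C2^{-l_0}$. Since $l_0$ is arbitrarily large, this probability is zero. ∎

## 5 Global existence for $H\ge\frac12$

In this section, we prove part 2 of Theorem 2.1. For $H>\frac12$, we write fractional noise as a superposition of Ornstein–Uhlenbeck processes, in the spirit of [CC98]. To each fast component we apply a forward–backward martingale decomposition [LZ88], which is known to tolerate non-reversible dynamics [SVY00]. The final comparison of a Gaussian tail with volume growth follows Takeda [Tak89].

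*Proof of Theorem 2.1, part 2.* Let $\ell(q)=\frac12\log(1+|q|^2)$ and $G_k=B_k\ell$. The functions $G_k$ and $B_kG_k$ are bounded. By (2.2), so is the derivative of $\ell$ along the drift.

For $H=\frac12$, the solution agrees with the Stratonovich solution up to its lifetime. By Itô's formula, $\ell(q_t)$ has bounded drift and bounded diffusion coefficient, so $\tau(a)=\infty$ almost surely. From now on, let $H>\frac12$ and fix $T,r>0$.

*Step 1: approximation.* The covariance of $\dot Z^k$ is

$$H(2H-1)|t|^{2H-2}=\int_0^\infty e^{-\lambda|t|}\,\pi(d\lambda),\qquad \pi(d\lambda)=c\,\lambda^{1-2H}d\lambda.$$

For $1\le j\le n^2$, put $\lambda_j=j/n$ and $\pi_j=\pi\big((\frac{j-1}n,\frac jn]\big)$. Let $\eta^{jk}$ be independent stationary Ornstein–Uhlenbeck processes with covariances $e^{-\lambda_j|t|}$. Define $Z^n$ by $Z^n_0=0$ and $\dot Z^{n,k}=\sum_j\sqrt{\pi_j}\,\eta^{jk}$.

The covariance of $\dot Z^{n,k}$ is nonnegative, is bounded by that of $\dot Z^k$, and converges to it pointwise. Hence $Z^n\to Z$ in law in $C^{\alpha'}([0,T])$, for any $\alpha'\in(\frac12,H)$.

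*Step 2: a uniform bound.* Let $q$ solve (2.1) with driver $Z^n$. By (2.2), this ODE is globally solvable in both time directions. Give $(q_0,\eta)$ the $\sigma$-finite law $\mathbb M=\mathrm{Leb}\otimes\mathbb P$. By (R1) and the reversibility of $\eta$, the pair $(q_T,\eta_{T-\cdot})$ has law $e^{-T\operatorname{tr}A}\,\mathbb M$.

Write $d\eta^{jk}=-\lambda_j\eta^{jk}dt+\sqrt{2\lambda_j}\,d\beta^{jk}$, and let $\hat\beta^{jk}$ be the corresponding Brownian motions for $\eta_{T-\cdot}$. Set

$$M_t^{jk}=\int_0^tG_k(q_s)\,d\beta^{jk}_s,\qquad \hat M_t^{jk}=\int_0^tG_k(q_{T-s})\,d\hat\beta^{jk}_s.$$

The first is a martingale for fixed $q_0$, and the second is a martingale for fixed $q_T$. Since $G_k(q)$ is $C^1$ in time, $\int G_k(q)\,d\eta^{jk}$ is a Riemann–Stieltjes integral, and it changes sign under time reversal. Adding the forward and backward equations gives

$$
\int_0^tG_k(q_s)\,\eta^{jk}_s\,ds=(2\lambda_j)^{-1/2}\big(M^{jk}_t+\hat M^{jk}_T-\hat M^{jk}_{T-t}\big).
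$$

We use this identity for $\lambda_j>1$ and obtain

$$
\max_{t\le T}\ell(q_t)\le\ell(q_0)+CT+C\sum_k\int_0^T\Big|\sum_{\lambda_j\le1}\sqrt{\pi_j}\,\eta^{jk}_s\Big|\,ds+\max_{t\le T}|M_t|+2\max_{t\le T}|\hat M_t|.
$$

Here $M$ and $\hat M$ are martingales whose quadratic variations are at most

$$CT\sum_{\lambda_j>1}\frac{\pi_j}{\lambda_j}\le CT\int_1^\infty\lambda^{-2H}\,d\lambda<\infty.$$

Also $\pi((0,1])<\infty$. So each of the last three terms has a Gaussian tail, uniformly in $n$.

On the event $\{m\le\max\ell(q_t)<m+1\}$, both $q_0$ and $q_T$ lie in a ball of volume $Ce^{Nm}$. We integrate the tail of $\hat M$ over $q_T$, and the other two tails over $q_0$. This gives

$$
\mathbb M\big(|q_0|\le r,\ m\le\max_{t\le T}\ell(q_t)<m+1\big)\le Ce^{Nm-cm^2}. \tag{5.1}
$$

*Step 3: passage to the limit.* For fixed $a$, consider the drivers in $C^{\alpha'}$ whose solution satisfies $\ell(q_t)>m$ at some time $t\le T$ before its lifetime. They form an open set, which contains $\{\tau(a)\le T\}$. The portmanteau theorem, Fatou's lemma and (5.1) give

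$$
\int_{\mathbb B_r}\mathbb P(\tau(a)\le T)\,da\le C\sum_{j\ge m}e^{Nj-cj^2}.
$$

Letting $m\to\infty$ proves the claim for almost every $a$.

Finally, assume (A1) and fix any $a$ and $s<T$. By what we have just proved, the complement of $D_{s+R^{-2},T}$ is almost surely a null set. Lemma A.1 gives

$$\mathbb P\big(R^{-1}\le|q_s|\le R,\ s+R^{-2}<\tau(a)\le T\big)\le R^{-3}.$$

Hence $\mathbb P(q_s\ne0,\ s<\tau(a)\le T)=0$. An exploding solution is nonzero at some rational time before its lifetime, so $\mathbb P(\tau(a)\le T)=0$. ∎

## 6 The rough Lorenz 96 model

In this section, we verify (A1) and (A2) for (1.1) and return to adjoint systems. Set

$$(\mathbb J(q)\xi)_n=q_{n-1}\xi_{n+1}-q_{n-2}\xi_{n-1},\qquad B(\xi)q=\mathbb J(q)\xi.$$

Then (1.1) is (2.1) with $Q(q)=\mathbb J(q)q$, $A=-I$, $F=F_0\mathbf 1$ and $B_k=B(\xi_k)$, where $\mathbf 1=(1,\dots,1)$. Condition (2.2) holds for $N\ge4$.

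**Theorem 6.1.** *Let $N\ge10$ and $K\ge2$. There is a proper algebraic subset $\Sigma\subset(\mathbb R^N)^K$ such that (A1) and (A2) hold for all $\xi\notin\Sigma$. In particular, for $\xi\notin\Sigma$, $F_0\ne0$ and every $a\in\mathbb R^N$, the lifetime of (1.1) satisfies*

$$
\mathbb P(\tau(a)<\infty)=\begin{cases}1,&\frac14<H<\frac12,\\ 0,&\frac12\le H<1.\end{cases}
$$

This follows from Theorem 2.1 and the next two lemmas.

### 6.1 The Lie algebra of the noise

**Lemma 6.2.** *For $N\ge10$ and $(\xi_1,\xi_2)$ outside a proper algebraic set, $B(\xi_1)$ and $B(\xi_2)$ generate $\mathfrak{sl}_N(\mathbb R)$.*

*Proof.* Failure to generate is an algebraic condition, so it suffices to find one pair. We use the classical device of a strongly regular element (cf. [JK81]). Here this means a matrix whose eigenvalue differences $z_i-z_j$, $i\ne j$, are pairwise distinct.

*Step 1: the family $B(\xi)$ is irreducible.* In terms of matrix units, $B(e_m)=E_{m-1,m-2}-E_{m+1,m-1}$. Hence

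$$B(e_{n+2})^2=-E_{n+3,n},\qquad B(e_{n+5})E_{n+3,n}=E_{n+4,n}.$$

Products of these give all matrix units. So the matrices $B(\xi)$ have no common nontrivial invariant subspace in $\mathbb C^N$.

*Step 2: the characteristic polynomial.* Let all $\xi_m$ be positive, and put $\Pi=\prod_m\xi_m$ and $r_m=\xi_m/(\xi_{m+1}\xi_{m+2})$. The permutations which contribute to $\det(z-B(\xi))$ move each site by $0$, $1$ or $2$. Their total displacement is therefore $0$, $N$ or $2N$. Those of displacement $N$ consist of one cycle and a set $S$ of fixed points, no two of which are adjacent. Thus

$$
\det(z-B(\xi))=z^N-\Pi\sum_S\prod_{m\in S}(-zr_m)\pm\Pi,\qquad \Pi=\prod_mr_m^{-1}.
$$

The linear map $\log\xi\mapsto\log r$ is circulant. Its symbol $1-\omega-\omega^2$ has no zero on the unit circle, so the $r_m>0$ can be prescribed freely.

Given $c>0$, take $r_1=t^N$, $r_2=t^{N-3}/c$, $r_4=c$, and $r_m=1/t$ otherwise. Then $\Pi=t^{-N}$. As $t\to\infty$, only $S=\{1\}$ and $S=\{1,4\}$ survive, and the polynomial tends to

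$$
z\,\big(z^{N-1}-cz+1\big). \tag{6.1}
$$

*Step 3: some $B(\xi_1)$ is strongly regular.* The rational map $z\mapsto(z^{N-1}+1)/z$ has $N-1$ finite critical points, which are simple and have distinct critical values. Its monodromy group is transitive and generated by transpositions, so it is the full symmetric group.

Suppose that two root differences of (6.1) coincide for all $c$ in an interval. This is a nontrivial linear relation among at most four of the $N-1$ nonzero roots. Continuing it along transpositions shows that all $N-1$ coefficients of the relation are equal, which is impossible. So the root differences are distinct for some $c>0$. They remain distinct for $B(\xi)$ when $t$ is large, and we call this vector $\xi_1$.

*Step 4: conclusion.* Work in an eigenbasis of $B(\xi_1)$. Call $(i,j)$, $i\ne j$, an edge if $B(\xi)_{ij}$ is not identically zero in $\xi$. Choose $\xi_2$ so that all these entries are nonzero. Applying polynomials in $\operatorname{ad}B(\xi_1)$ to $B(\xi_2)$ isolates $E_{ij}$ for every edge. By Step 1, the directed graph of edges is strongly connected. Brackets along simple paths then give all $E_{ij}$ with $i\ne j$, so the complexified Lie algebra is $\mathfrak{sl}_N(\mathbb C)$. ∎

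### 6.2 Brackets with the advection term

**Lemma 6.3.** *For $N\ge10$ and $\xi\in\mathbb R^N$ outside a proper algebraic set, the Lie algebra generated by the fields $\operatorname{ad}_Q^nB(\xi)$, $n\ge1$, has rank $N$ at $\mathbf 1$.*

*Proof.* Let $\mathcal L\subset\mathbb C^N$ be the space of values at $\mathbf 1$ of the complexified algebra. We use Fourier coordinates, as in [KE20]. For $\omega^N=1$, let $\mathsf u_\omega=(\omega^n)_n$. Write $\xi=\sum_\omega\hat\xi_\omega\mathsf u_\omega$, and assume that every $\hat\xi_\omega$ is nonzero. We have

$$
\mathbb J(\mathsf u_\zeta)\mathsf u_\beta=j(\zeta,\beta)\,\mathsf u_{\zeta\beta},\qquad j(\zeta,\beta)=\zeta^{-1}\beta-\zeta^{-2}\beta^{-1}.
$$

The field $Q$ vanishes at $\mathbf 1$, and $\Lambda=DQ(\mathbf 1)$ is diagonal with eigenvalues $\lambda(\omega)=\omega-\omega^{-2}$. We need two properties of $\lambda$ on the unit circle.

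- It vanishes exactly at the cube roots of unity, and is injective elsewhere. Indeed, $\lambda(\omega)=\lambda(\omega')$ with $\omega\ne\omega'$ gives $\omega+\omega'=-(\omega\omega')^2$. Taking moduli shows that $\omega'/\omega$ is a primitive cube root of unity, and then $\omega^3=1$.
- It satisfies $\operatorname{Re}\big(\lambda(e^{i\vartheta})^3\big)=-8\sin^4(3\vartheta/2)$. So $-\lambda(\zeta)$ is not an eigenvalue of $\Lambda$ when $\zeta^3\ne1$.

*Step 1: jets.* On the $1$-jets $(v,M)=(X(\mathbf 1),DX(\mathbf 1))$ of vector fields, $\operatorname{ad}_Q$ acts by

$$
\mathcal A(v,M)=\big(-\Lambda v,\ M\Lambda-\Lambda M-DQ(v)\big).
$$

For $\nu\ne0$, the projection onto the generalised $\nu$-eigenspace of $\mathcal A$ is a polynomial in $\mathcal A$ without constant term. So the projection $(v_\nu,M_\nu)$ of the jet of $B(\xi)$ is the jet of an element of our algebra.

Taking $\nu=-\lambda(\omega)$ with $\omega^3\ne1$ gives $v_\nu=(\omega-\omega^{-1})\hat\xi_\omega\mathsf u_\omega$. Hence

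$$
\mathsf u_\omega\in\mathcal L\quad\text{whenever }\omega^3\ne1\text{ and }\omega\ne-1. \tag{6.2}
$$

Now suppose that $-\nu$ is not an eigenvalue of $\Lambda$. Then $v_\nu=0$, and taking brackets shows that $M_\nu\mathcal L\subset\mathcal L$. The entry $(M_\nu)_{\omega\zeta}$ vanishes unless $\lambda(\zeta)-\lambda(\omega)=\nu$. When this equality holds, put

$$\beta=\omega/\zeta,\qquad c=\frac{j(\zeta,\beta)+j(\beta,\zeta)}{\nu+\lambda(\beta)}.$$

The functional $(v,M)\mapsto M_{\omega\zeta}-cv_\beta$ is a left eigenvector of $\mathcal A$ with eigenvalue $\nu$. It therefore takes the same value on $(0,M_\nu)$ as on the jet of $B(\xi)$:

$$
(M_\nu)_{\omega\zeta}=\hat\xi_\beta\big(j(\zeta,\beta)-c\,j(1,\beta)\big). \tag{6.3}
$$

*Step 2: the modes with $\omega^3=1$.* Let $U$ be the group of $N$th roots of unity whose cube is $1$, and let $\zeta_0=e^{2\pi i/N}$. For $\zeta\in\zeta_0U$ we have $\mathsf u_\zeta\in\mathcal L$, by (6.2). Take $\nu=\lambda(\zeta)$. For $\omega\in U$,

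$$\nu+\lambda(\beta)=(1-\omega\zeta)\lambda(\zeta),\qquad j(\zeta,\beta)+j(\beta,\zeta)=-\omega(1-\omega\zeta)\lambda(\zeta).$$

So $c=-\omega$, and (6.3) gives

$$
M_\nu\mathsf u_\zeta=\zeta^{-2}\sum_{\omega\in U}(\omega-\zeta_0^3)\,\hat\xi_{\omega/\zeta}\,\mathsf u_\omega\in\mathcal L.
$$

Since $N\ge10$, we have $\zeta_0^3\notin U$. The determinant of the circulant matrix $(\hat\xi_{\omega/\zeta})_{\omega\in U,\,\zeta\in\zeta_0U}$ is a nonzero polynomial in $\xi$. Outside its zero set, $\mathsf u_\omega\in\mathcal L$ for all $\omega\in U$.

*Step 3: the mode $\omega=-1$, for even $N$.* Take $\zeta=\zeta_0$ and $\nu=\lambda(\zeta)+2$. Since $\operatorname{Re}\lambda(\zeta)>0$, we have $|\nu|>2$, so $-\nu$ is not an eigenvalue of $\Lambda$. With $b=\zeta-\zeta^{-1}$,

$$j(\zeta,\beta)=\zeta^{-1}-\zeta^{-2},\quad j(\beta,\zeta)=-\zeta-\zeta^2,\quad j(1,\beta)=b,\quad \nu+\lambda(\beta)=b(1-b).$$

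Then (6.3) gives

$$
M_\nu\mathsf u_\zeta=\hat\xi_\beta\,\frac{(\zeta+1)\big(\zeta^4-(\zeta-1)^2\big)}{\zeta^3(1-b)}\,\mathsf u_{-1}.
$$

The coefficient is nonzero because $|\zeta-1|<1$. Thus $\mathcal L=\mathbb C^N$. ∎

### 6.3 Applications to adjoint systems

Let $f$ be the drift of (1.1). The Type-II adjoint problem of [HL26] on $[0,t]$ couples (1.1) with

$$
dp=-Df(q)^*p\,ds-\sum_kB_k^*p\,d\mathbf Z^k,\qquad q_0=a,\quad p_t=b. \tag{6.4}
$$

**Corollary 6.4.** *Let $N\ge10$, $K\ge2$, $F_0\ne0$ and $\xi\notin\Sigma$. Fix $a,b\in\mathbb R^N$ and $t>0$.*

1. *If $\frac12\le H<1$, the problem (1.1), (6.4) almost surely has a unique solution.*
2. *If $\frac14<H<\frac12$, it has no solution on an event of positive probability, and this probability tends to $1$ as $t\to\infty$. The solutions $q^{(m)}$ driven by the dyadic piecewise linear interpolations of $Z$ are global, but $\max_{s\le t}|q^{(m)}_s|\to\infty$ almost surely on this event.*

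*Proof.* The equation for $p$ is linear. So the problem is solvable, and then uniquely, exactly when $\tau(a)>t$, as in [HL26, Prop. 2.5]. The statements about solvability follow from Theorems 2.1 and 6.1. The approximations are global by (2.2) and Gronwall's inequality. By (R3), they converge locally uniformly on $[0,\tau(a))$ to $q$, which is unbounded there when $\tau(a)\le t$. ∎

**Remark 6.5.** The values $N=40$, $K=2$, $H=\frac25$ of [HL26, Sec. 4.2] fall under part 2. For almost every $\xi$, the terminal state in their expected loss is therefore undefined with positive probability. Defining that loss in continuous time requires stopping the equation, or assigning a cost to explosion. This does not conflict with the theorems of [HL26], which assume that the forward solution exists, or with their discrete gradient identities. We give no numerical lower bound on the explosion probability, which may be very small for moderate data.

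## 7 Conclusion and future work

We showed that, for $N\ge10$, $K\ge2$, nonzero forcing and generic noise parameters, the rough Lorenz 96 model changes from almost sure global existence to almost sure explosion as $H$ drops below $\frac12$. Both halves of the proof rest on the constant Jacobian of the flow. The only model-specific work is the verification of (A1) and (A2).

Several questions remain open.

- **Sharp exponents.** The heuristic of Section 1 suggests that $\mathbb E|D_t|$ is of order $t^{-N/(1-2H)}$ as $t\to0$. Our exponent $N/\delta$ is much larger.
- **Exceptional parameters.** We do not describe $\Sigma$ explicitly, and we do not treat $K=1$ or $N<10$. Some exceptional set is necessary, as $\xi=0$ shows.
- **Other quadratic models.** It would be useful to check (A1) and (A2) for Galerkin truncations of fluid equations with Lie transport noise, and to replace $\mathfrak{sl}_N$ in (A1) by smaller algebras.

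## Appendix A. A conditional density bound

The lemma below is a finite-dimensional, quantitative form of the Norris lemma argument of Hairer and Pillai [HP13]. We need a bound that is polynomial in the size of the state and allows the target set to depend on the future of the driver.

**Lemma A.1.** *Let $H\in(\frac14,1)$ and assume (A1). There are $b$ and $R_0$ with the following property. Let $R\ge R_0$, $a\in\mathbb R^N$ and $s\ge0$. Let $S\subset\mathbb R^N$ be a jointly measurable random set, determined by the increments of $\mathbf Z$ on a bounded interval starting at $s+R^{-2}$. Then*

$$
\mathbb P\big(R^{-1}\le|q_s|\le R,\ q_{s+R^{-2}}\in S\big)\le R^{-3}+R^b\,\mathbb E|S\cap\mathbb B_{2R}|.
$$

*Proof.* Put $x_\sigma=R^{-1}q_{s+\sigma R^{-2}}$ and $X_\sigma=Z_{s+\sigma R^{-2}}-Z_s$, for $\sigma\in[0,1]$. Then

$$
dx=\big(R^{-1}Q(x)+R^{-2}Ax+R^{-3}F\big)\,d\sigma+\sum_kB_kx\,d\mathbf X^k. \tag{A.1}
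$$

We discard the event $\|\mathbf X\|>R^{-H}$, which has probability $O(R^{-4})$. For $|x_0|\le1$, the solution then stays in $\mathbb B_2$, and its Jacobian is close to the identity.

For a unit vector $p_1$, let $p_\sigma$ solve the adjoint equation of (A.1) with terminal value $p_1$. Set $m_\sigma(M)=\langle p_\sigma,Mx_\sigma\rangle$ for a matrix $M$. The first-order rough expansion gives

$$
m_{\sigma'}(M)-m_\sigma(M)=\sum_km_\sigma(MB_k-B_kM)\,(X^k_{\sigma'}-X^k_\sigma)+O\big(|\sigma'-\sigma|^{2\alpha}\big). \tag{A.2}
$$

*Step 1: nondegeneracy.* Let $\mathcal B_1=\{B_1,\dots,B_K\}$. Let $\mathcal B_{j+1}$ consist of $\mathcal B_j$ and all matrices $MB_k-B_kM$ with $M\in\mathcal B_j$.

We claim that for each $j$ there are an exponent $b_j>0$ and a deterministic set $\mathcal T_j\subset[0,C/R]$, of cardinality bounded independently of $R$, with the following property. Outside an event of probability $O(R^{-4})$,

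$$
\max_{\sigma\in\mathcal T_j,\ M\in\mathcal B_j}|m_\sigma(M)|\ge R^{-b_j}\quad\text{for all }R^{-2}\le|x_0|\le1\text{ and }|p_1|=1. \tag{A.3}
$$

For large $j$, the set $\mathcal B_j$ spans $\mathfrak{sl}_N(\mathbb R)$, and we can take $\mathcal T_j=\{0\}$ and $b_j=3$.

Suppose that the claim holds for $j+1$. Choose $h$ with $h^{2\alpha-H}=R^{-b_{j+1}-7}$, and let

$$\mathcal T_j=\{\sigma+ih:\ \sigma\in\mathcal T_{j+1},\ 0\le i\le K\}.$$

For each $\sigma\in\mathcal T_{j+1}$, the matrix $(X^k_{\sigma+ih}-X^k_\sigma)_{1\le i,k\le K}$ is distributed as $(R^{-2}h)^H$ times a fixed Gaussian matrix with a density. Its least singular value is therefore at least $R^{-6}h^H$, outside an event of probability $O(R^{-4})$.

If the maximum in (A.3) for $j+1$ is attained in $\mathcal B_j$, there is nothing to prove. Otherwise it is attained at some $\sigma$ and some matrix $MB_k-B_kM$ with $M\in\mathcal B_j$. Then (A.2) gives, for some $i$,

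$$
|m_{\sigma+ih}(M)-m_\sigma(M)|\ge cR^{-b_{j+1}-6}h^H-Ch^{2\alpha}\ge2R^{-b_{j+1}-7}h^H.
$$

This proves the claim for $j$, and hence for $j=1$. Let $G$ be the event that $\|\mathbf X\|\le R^{-H}$ and (A.3) holds for $j=1$.

*Step 2: perturbing the driver.* Now choose $h$ with $h^\alpha=R^{-b_1-1}$. Add to $X$ the path

$$\sum_{\sigma\in\mathcal T_1}\sum_ky_{\sigma k}\,g_0\big((\cdot-\sigma)/h\big)\,e_k.$$

At $y=0$, the adjoint sensitivity formula gives

$$
\langle p_1,\partial_{y_{\sigma k}}x_1\rangle=\int_0^1\dot g_0(r)\,m_{\sigma+hr}(B_k)\,dr=m_\sigma(B_k)+O(h^\alpha).
$$

So on $G$, the derivative $J=D_yx_1|_{y=0}$ is surjective, with least singular value at least $\lambda=R^{-b_1}/2$.

The paths $hg_0((\cdot-\sigma)/h)$ are uniformly Lipschitz, so (R3) gives $|D_y^2x_1|\le Ch^{-2}$ for $|y|\le h/R$. Put $r_0=h^2\lambda/R$. Then $D_yx_1$ is within $\lambda/2$ of $J$ for $|y|\le2r_0$.

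*Step 3: conditioning.* Use Lemma 2.2 to split these paths, in the original time scale, off $Z$ with coefficients $y=(r_0/R)\gamma$. This is allowed for large $R$, since $r_0/R\le\lambda(hR^{-2})^H$. The event $|y|>r_0$ has probability $O(R^{-4})$. Both $q_s$ and $S$ are functions of $Y$.

Fix $Y$ with $R^{-1}\le|q_s|\le R$, and suppose that $G$ holds for some $y_*$ with $|y_*|\le r_0$. Apply Step 2 at $y_*$. On the ball $|y|\le r_0$, the derivative of $y\mapsto x_1$ is then within $\lambda/2$ of a fixed surjection $J$ as above.

On each slice of this ball parallel to $(\ker J)^\perp$, the map $y\mapsto x_1$ is therefore injective, with Jacobian at least $(\lambda/2)^N$. The conditional density of $y$ on such a slice is at most $(R/r_0)^N$. Hence

$$
\mathbb P\big(G,\ |y|\le r_0,\ Rx_1\in S\ \big|\ Y\big)\le\Big(\frac{2}{\lambda r_0}\Big)^N|S\cap\mathbb B_{2R}|.
$$

If no such $y_*$ exists, the left side is zero. The prefactor is bounded by a fixed power of $R$, and the discarded events have total probability $O(R^{-4})$. Taking expectations completes the proof. ∎
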